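# Adaptive Control with Unbounded Costs: Exact Limits of the Empirical Distribution under the Standard Drift Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilgert and Minjárez-Sosa constructed two adaptive policies from observed i.i.d. disturbances, assuming a drift inequality of order $p>1$ for every empirical distribution. We determine what survives when the inequality is assumed only for the true distribution $\theta$. Put $q=p/(p-1)$. On a countable disturbance space with probabilities $m_1\ge m_2\ge\cdots$, the policies are asymptotically discount optimal in every such model if and only if $jm_j^{1/q}\to0$. Their value functions converge almost surely in every such model if and only if $\sum_j m_j^{1/q}<\infty$. For nonatomic $\theta$ on $\mathbb R^d$, and models that also satisfy an equicontinuity condition, the exact requirement is bounded support. On a countably infinite space, discarding values seen fewer than $k$ times repairs the policies for every $\theta$ exactly when $k\ge q$. For nondegenerate $\theta$, the repaired policies attain, up to constants, the local minimax rate in the worst case over models.

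*AMS subject classifications:* 93E20, 90C40.

**Key Words:** Empirical distribution; drift condition; discounted cost; adaptive policy; minimax lower bound.

## 1 Introduction

Let a controlled system obey
$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$
where $F$ is known and the disturbances $\xi_t$ are observed and i.i.d., with unknown distribution $\theta$. Unbounded costs are usually handled by dominating them with a function $W$ such that
$$\int_S W^p(F(x,a,s))\,\theta(ds)\le\beta_0W^p(x)+b_0,\qquad p>1,\quad 0<\beta_0<1.\tag{2}$$

Hilgert and Minjárez-Sosa [8] substitute the empirical distribution $\theta_t$ for $\theta$ in two schemes, the principle of estimation and control [11] and nonstationary value iteration [7]. Their aim is to admit arbitrary distributions, discrete ones in particular. However, their Assumption 3.2(c) requires (2) almost surely for every $\theta_t$. The case $t=1$ already forces $W^p(x_t)\le W^p(x_0)+b_0/(1-\beta_0)$ along almost every trajectory, so the costs actually incurred are bounded. In their inventory example, demand must always exceed production capacity.

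We ask whether this assumption can be replaced by its consequence (2). The answer has three parts.

* **Exact tests.** We identify the distributions for which the replacement is valid in every model. This is done for countable disturbance spaces and, under equicontinuity, for nonatomic distributions on $\mathbb R^d$. For Gaussian disturbances there is a two-action model in which both policies eventually always choose the wrong action.
* **The least repair.** On a countably infinite space, deleting values seen fewer than $k$ times works for all distributions exactly when $k\ge p/(p-1)$. Thus deleting singletons suffices if $p\ge2$. Under equicontinuity, a version based on cells works on every Borel space.
* **A lower bound for all policies.** On countable spaces we give an explicit rate for the repaired policies. For each nondegenerate $\theta$, there is a model in which no policy improves that rate by more than a constant factor, uniformly near $\theta$.

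Earlier work on unbounded costs includes [6], which assumes that $\theta$ has a density, and [10], which carries the empirical method to Markov games. Bozkurt et al. [4] give weighted-norm approximation bounds under stability hypotheses that involve the approximate model; here that stability is the point at issue. Ramani [13] shows, for bounded costs, that empirical models lack certain finite-sample guarantees. The failures found here persist in the limit. We know of no earlier characterization of the distributions for which (2) suffices.

Several tools are borrowed. Discarding low counts is an old statistical device, and the effect of trimming on strong laws is classical [12]. Our rate is an $L^q$ analogue of the total variation rate in [2, 5]. The lower bound uses Assouad's method [1].

Section 2 describes the models and Section 3 states the results. Section 4 contains the proofs, and Section 5 gives two illustrations.

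**Remark 1.1** We write $\mu(f)=\int f\,d\mu$ and $\|u\|_W=\sup_x|u(x)|/W(x)$. Policies are universally measurable. For Borel models with nonnegative costs, the optimal cost is lower semianalytic and solves the optimality equation, and universally measurable $\delta$-minimizers exist for $\delta>0$. With finitely many actions, value iteration from zero converges to the optimal cost. See [3, Chapters 7 and 9]. Probabilities and expectations of possibly nonmeasurable suprema are understood as outer ones.

## 2 Markov control models

A model $\mathcal M=(X,A,\{A(x)\},S,F,\theta,c)$ consists of Borel state, action and disturbance spaces $X,A,S$, nonempty action sets $A(x)$ with Borel graph $\mathbb K$, a Borel map $F$ as in (1), the distribution $\theta$, and a Borel cost $c\ge0$ on $\mathbb K$. A countable $S$ always carries the discrete topology.

A policy chooses $a_t$, possibly at random, from $x_t$ and the past states, actions and disturbances. Fix $\alpha\in(0,1)$ and let
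$$V^*(x)=\inf_\pi E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t).$$
The discrepancy function and the loss from stage $t$ onward are
$$\Phi(x,a)=c(x,a)+\alpha\int_SV^*(F(x,a,s))\,\theta(ds)-V^*(x),$$
$$G_t(\pi,x)=E_x^\pi\Big[\sum_{i\ge t}\alpha^{i-t}c(x_i,a_i)-V^*(x_t)\Big].$$

**Definition 2.1** (Schäl [15]) A policy $\pi$ is *asymptotically discount optimal* if $G_t(\pi,x)\to0$ for every $x\in X$.

## 3 Main results

Fix $p>1$ and put $q=p/(p-1)$. We call a model *regular* if it satisfies the following.

**Assumption 3.1**

a) There is a Borel function $W:X\to[1,\infty)$ with $c(x,a)\le W(x)$ on $\mathbb K$.

b) Inequality (2) holds on $\mathbb K$.

c) The family $\mathcal F$ of functions
$$s\mapsto\frac{W(F(x,a,s))}{W(x)},\qquad s\mapsto\frac{V^*(F(x,a,s))}{W(x)},\qquad(x,a)\in\mathbb K,$$
is equicontinuous at each point of $S$.

Part (c) is automatic for countable $S$. In general it differs from [8, Assumption 3.7], which concerns $(V^*/W)\circ F$. The counterexamples in Theorem 3.4 satisfy both conditions.

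A countable Borel partition $\{C_j\}$ of $S$ is *compatible* if the oscillations of $W(F(x,a,\cdot))/W(x)$ on the cells $C_j$ are bounded uniformly in $j,x,a$. Such a partition exists by (c) and separability, and it can be chosen from $F$ and $W$ alone. For countable $S$ we use singletons unless otherwise stated. For the analysis, order the cells so that $m_j=\theta(C_j)$ is nonincreasing. Null cells are almost surely never visited and are omitted from sums.

For an integer $k\ge1$, let $N_t(j)=\#\{i<t:\xi_i\in C_j\}$ and define the *trimmed empirical measure*
$$\mu_t(B)=\sum_{j:\,N_t(j)\ge k}\theta_t(B\cap C_j),\qquad \theta_t(B)=\frac1t\sum_{i<t}1_B(\xi_i).$$
Let
$$T_tu(x)=\inf_{a\in A(x)}\Big\{c(x,a)+\alpha\int_Su(F(x,a,s))\,\mu_t(ds)\Big\}.$$
Denote by $V_t$ the optimal cost, possibly infinite, when $\mu_t$ replaces $\theta$ and the missing mass terminates the process at no cost. Set $\bar V_0=0$ and $\bar V_t=T_t\bar V_{t-1}$.

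**Definition 3.2** Fix positive numbers $\delta_t\downarrow0$. At time $t\ge1$, the policy $\hat\pi$ takes a $\delta_t$-minimizer in $T_tV_t(x_t)$, and the policy $\bar\pi$ takes a $\delta_t$-minimizer in $T_t\bar V_{t-1}(x_t)$. Their initial actions are arbitrary.

For $k=1$ the partition plays no role, and these are the policies of [8]. All statements below hold for every choice of minimizers. The two tests are
$$\sum_jm_j^{k/q}<\infty,\tag{3}$$
$$j\,m_j^{k/q}\to0.\tag{4}$$
Condition (3) implies (4). Both hold if $k\ge q$, or if only finitely many cells have positive mass.

**Theorem 3.3** *Consider a regular model and a compatible partition.*

*a) Under (3), $\|V_t-V^*\|_W$ and $\|\bar V_t-V^*\|_W$ tend to zero a.s.*

*b) Under (4), they tend to zero in probability, and $\hat\pi,\bar\pi$ are asymptotically discount optimal.*

**Theorem 3.4** *In each case below there is a regular model with two actions, continuous $F$ and $c$, and a state $x^\circ$, having the stated properties. All the functions $V_t,\bar V_t$ have finite $W$-norm.*

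*a) Let $S$ be countable, with singleton cells, and let $\theta$ and $k$ be given. If (3) fails, then a.s.*
$$\limsup_tV_t(x^\circ)=\limsup_t\bar V_t(x^\circ)=\infty,$$
*and both policies have $\Phi(x_t,a_t)\ge1$ infinitely often. If (4) fails, neither policy is asymptotically discount optimal.*

*b) Let $k=1$, and let $\theta$ be nonatomic on $S=\mathbb R^d$ with unbounded support. Then a.s. $V_t(x^\circ)\to\infty$ and $\bar V_t(x^\circ)\to\infty$, and both policies have $\Phi(x_t,a_t)\ge1$ for all large $t$.*

**Corollary 3.5** *Call $\theta$ safe if both policies are asymptotically discount optimal in every regular model with distribution $\theta$.*

*a) On a countable space with singleton cells, $\theta$ is safe if and only if (4) holds. If the space is infinite, every $\theta$ is safe if and only if $k\ge q$.*

*b) For $k=1$, a nonatomic distribution on $\mathbb R^d$ is safe if and only if its support is bounded.*

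For countable $S$ with singleton cells, define
$$\rho_t(\theta)=\Big(\sum_jm_j\min\{1,(tm_j)^{-q/2}\}\Big)^{1/q}.$$
This sequence decreases to zero and is at least $t^{-1/2}$. Let $\mathcal U(\theta)$ be the set of distributions $\theta'$ with $\theta/2\le\theta'\le3\theta/2$.

**Theorem 3.6** *Let $S$ be countable, with singleton cells.*

*a) If $k\ge q$, then in every regular model both policies satisfy*
$$G_t(\pi,x)\le\frac{\delta_t}{1-\alpha}+CW(x)\rho_t(\theta),\qquad t\ge1,$$
*where $C$ depends only on $\alpha,p,k,\beta_0,b_0$.*

*b) For every $\theta$ there is a model with compact action space that is regular for all $\theta'\in\mathcal U(\theta)$, with a common $W$, $\beta_0=1/2$ and $b_0=3^p$. It has a state $x$ with $W(x)=1$ such that every policy satisfies*
$$\sup_{\theta'\in\mathcal U(\theta)}G_t^{\theta'}(\pi,x)\ge\frac{\alpha(1-m_1)}{40}\,\rho_t(\theta),\qquad t\ge1.$$

On $\mathcal U(\theta)$, the quantities $\rho_t(\theta')$ and $\rho_t(\theta)$ agree up to constants depending on $p$. Hence the two bounds have the same order when $m_1<1$ and $\delta_t\le t^{-1/2}$.

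## 4 Proofs

### 4.1 Preliminary lemmas

In this subsection the model is regular, and $C$ denotes constants depending only on $\alpha,p,k,\beta_0,b_0$. Iterating (2) gives, for every policy,
$$\sup_tE_x^\pi W^p(x_t)\le CW^p(x),\qquad0\le V^*\le CW,\qquad0\le\Phi(x,a)\le CW(x).\tag{5}$$
Telescoping then yields
$$G_t(\pi,x)=\sum_{i\ge0}\alpha^iE_x^\pi\Phi(x_{t+i},a_{t+i}).\tag{6}$$
Put $e_t=\sup_{f\in\mathcal F}|\mu_t(f)-\theta(f)|$.

The operators $T_i$ need not be contractions, and $\bar V_t$ depends on all of them. The first lemma shows that only the recent ones need to be accurate.

**Lemma 4.1** *There are $\varepsilon,\nu,e_*\in(0,1)$, depending only on $\alpha,p,b_0$, with the following property. Let $\bar e_t=\max_{\varepsilon t\le i\le t}e_i$. If $\bar e_t\le e_*$, then*
$$\|U-V^*\|_W\le C(\bar e_t+\nu^t)\qquad\text{for }U\in\{V_t,\bar V_{t-1},\bar V_t\}.\tag{7}$$
*Moreover, both policies satisfy*
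$$E_x^\pi\Phi(x_t,a_t)\le\delta_t+CW(x)\Big(\big(E\min\{1,\bar e_t\}^q\big)^{1/q}+\nu^t\Big).\tag{8}$$

**Proof:** We shift the weight as in [16, 8]. Let $b=b_0^{1/p}$, and choose $D$ and $e_*$ so that $\gamma:=\alpha(1+e_*+b/D)<1$. Put $\hat W=W+D$, and write $\|\cdot\|$ for the equivalent norm $\|\cdot\|_{\hat W}$.

By Jensen's inequality, $\int W(F(x,a,s))\theta(ds)\le W(x)+b$. Hence $e_i\le e_*$ implies
$$\alpha\int\hat W(F(x,a,s))\,\mu_i(ds)\le\gamma\hat W(x),\tag{9}$$
and $T_i$ is then $\gamma$-Lipschitz. Also $\|T_iV^*-V^*\|\le e_i$.

Suppose $\bar e_t\le e_*$. By (9), $V_t\le\hat W/(1-\gamma)$. Since $T_tV_t=V_t$, we obtain $\|V_t-V^*\|\le e_t/(1-\gamma)$.

For every $i\le t$ we have $i\mu_i\le t\mu_t$. Thus (9) at time $t$ gives $\|\bar V_i\|\le1+(t/i)\|\bar V_{i-1}\|$. For $n=\lfloor\varepsilon t\rfloor$ it follows that
$$\|\bar V_n\|\le n\,t^n/n!\le t(e/\varepsilon)^{\varepsilon t}.$$
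For $n<i\le t$ we have $\|\bar V_i-V^*\|\le\gamma\|\bar V_{i-1}-V^*\|+e_i$. Therefore, for $i\in\{t-1,t\}$,
$$\|\bar V_i-V^*\|\le\frac{\bar e_t}{1-\gamma}+\gamma^{(1-\varepsilon)t-1}\big(t(e/\varepsilon)^{\varepsilon t}+C\big).$$
Choosing $\varepsilon$ small and $\nu$ with $\gamma^{1-\varepsilon}(e/\varepsilon)^\varepsilon<\nu<1$ proves (7).

On the same event, (7) and (9) show that the expression minimized by either policy differs from $c(x_t,a)+\alpha\int V^*(F(x_t,a,s))\theta(ds)$ by at most $CW(x_t)(\bar e_t+\nu^t)$, uniformly in $a$. Off this event, use $\Phi\le CW$. In both cases,
$$\Phi(x_t,a_t)\le\delta_t+CW(x_t)(\min\{1,\bar e_t\}+\nu^t).$$
Hölder's inequality and (5) give (8). $\diamond$

For $l\ge0$ let
$$I_l=\{j:2^l\le m_j^{-1/p}<2^{l+1}\},\qquad\Lambda_l=\sum_{j\in I_l}m_j^{k/q}.\tag{10}$$
Condition (3) says that $\sum_l\Lambda_l<\infty$. Condition (4) is equivalent to $\Lambda_l\to0$. Indeed, it is equivalent to $u^{k/q}\#\{j:m_j>u\}\to0$ as $u\downarrow0$. By summing a geometric series, this is equivalent to $2^{-lpk/q}|I_l|\to0$.

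**Lemma 4.2** *Let $y_t(j)=\mu_t(C_j)$ and $R_t(M)=\sum_{j>M}m_j^{1-q}y_t(j)^q$.*

*a) Under (3), $\lim_M\limsup_tR_t(M)=0$ a.s.*

*b) Under (4), $\lim_M\limsup_tP(R_t(M)>\eta)=0$ for every $\eta>0$.*

*c) If $k\ge q$, then*
$$E\max_{\varepsilon t\le i\le t}\sum_jm_j^{1-q}|y_i(j)-m_j|^q\le C\sum_jm_j\min\{1,(tm_j)^{-q/2}\}.$$

**Proof:** A binomial variable $N$ with parameters $t,m$ satisfies
$$E\big[N^q1_{\{N\ge k\}}\big]\le C(tm)^k\quad\text{if }tm\le1,\tag{11}$$
$$E|N-tm|^q\le C(tm)^{q/2}\quad\text{if }tm\ge1.\tag{12}$$
The first bound follows from $P(N=n)\le(tm)^n/n!$. The second follows from Jensen's inequality for $q\le2$ and Rosenthal's inequality for $q>2$.

a) Put $r=\min\{1,k/q\}$. Use subadditivity of $z^{k/q}$ if $k\le q$, and Jensen's inequality otherwise. Since $N^k1_{\{N\ge k\}}\le k^k\binom Nk$, for $t\ge k$ we get
$$R_t(M)^{k/q}\le\sum_{j>M}m_j^{r-k}y_t(j)^k\le k^k\binom tk^{-1}\sum_{j>M}m_j^{r-k}\binom{N_t(j)}k.$$
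Apart from the factor $k^k$, the last expression is the U-statistic with kernel
$$\sum_{j>M}m_j^{r-k}1_{C_j}(s_1)\cdots1_{C_j}(s_k).$$
A U-statistic with integrable kernel converges a.s. to its mean [9]. Here the mean is $\sum_{j>M}m_j^r$, which tends to zero as $M\to\infty$.

b) By (a), we may assume $k<q$. By (12), the terms of $R_t(M)$ with $tm_j\ge1$ have total expectation at most $C\sum_{j>M}m_j$.

Let $Z_j$ be a term with $tm_j<1$, and put $w=tm_j^{1/p}$. Bounding $E\min\{1,Z_j\}$ by both $P(N_t(j)\ge k)$ and $EZ_j$, and using (11), gives
$$E\min\{1,Z_j\}\le C\min\{(tm_j)^k,\,m_j(tm_j)^{k-q}\}=Cm_j^{k/q}\min\{w^k,w^{k-q}\}.$$
The sum of these bounds is at most
$$C\sum_l\Lambda_l\min\{(t2^{-l})^k,(t2^{-l})^{k-q}\}.$$
The weights decay geometrically on both sides of $l=\log_2t$, and $\Lambda_l\to0$. Hence this sum tends to zero, and Markov's inequality gives (b).

c) Let $\varepsilon t\le i\le t$. If $tm_j\ge1$, use
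$$|y_i(j)-m_j|\le\frac{|N_i(j)-im_j|+k}{\varepsilon t}.$$
By Doob's inequality and (12), cell $j$ contributes at most $Cm_j(tm_j)^{-q/2}$.

If $tm_j<1$, use $|y_i(j)-m_j|\le y_t(j)/\varepsilon+m_j$. By (11), the contribution is at most $Cm_j\big((tm_j)^{k-q}+1\big)\le Cm_j$. $\diamond$

### 4.2 Proof of Theorem 3.3

Constants may now depend on the oscillation bound of the partition. Fix $(x,a)$, and let $w_j$ be the supremum of $W(F(x,a,\cdot))/W(x)$ on $C_j$. Compatibility and (2) give $\sum_jm_jw_j^p\le C$. By (5), both members of $\mathcal F$ indexed by $(x,a)$ are at most $Cw_j$ on $C_j$.

Let $S_M$ be the union of the non-null cells with $j\le M$. Hölder's inequality on its complement gives, a.s.,
$$e_t\le\Delta_t(M)+CR_t(M)^{1/q}+C\Big(\sum_{j>M}m_j\Big)^{1/q},\tag{13}$$
where $\Delta_t(M)=\sup_{f\in\mathcal F}\big|\int_{S_M}f\,d(\mu_t-\theta)\big|$.

We show that $\Delta_t(M)\to0$ a.s., by the classical argument for equicontinuous classes [14]. Almost surely $\mu_t=\theta_t$ on $S_M$ for large $t$. The family $\mathcal F$ is bounded on $S_M$ by a constant $K_M$, because $w_j\le Cm_j^{-1/p}$. Given $\eta>0$, partition $S_M$ into countably many Borel sets $D_n$ on which every $f\in\mathcal F$ oscillates by at most $\eta$. For large $t$,
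$$\Delta_t(M)\le2\eta+K_M\sum_n|\theta_t(D_n)-\theta(D_n)|.$$
The sum tends to zero a.s., by the strong law and Scheffé's lemma. This proves the claim.

Now $R_i(M)\le\varepsilon^{-q}R_t(M)$ for $\varepsilon t\le i\le t$. Thus (13) and Lemma 4.2 give $\bar e_t\to0$, almost surely under (3) and in probability under (4). The theorem follows from (6), (7) and (8). $\diamond$

### 4.3 Proofs of Theorem 3.4 and Corollary 3.5

**Step 1: rare sets.** We need disjoint closed sets $B_j$ with masses $m_j=\theta(B_j)>0$, and continuous functions $\psi_j$ whose supports form a locally finite family, such that
$$1_{B_j}\le\psi_j\le1,\qquad\theta(\psi_j)\le2m_j.$$
In case (a), take the atoms and their indicators.

In case (b), fix $\zeta\in(1,q)$. Choose disjoint bounded spherical shells $H_n$ of positive mass, tending to infinity. Choose increasing indices $j_n$ with $\sum_{j\ge j_n}j^{-\zeta}\le\theta(H_n)$. By nonatomicity and inner regularity, we can place disjoint compact sets $B_j$, $j_n\le j<j_{n+1}$, in $H_n$ so that $m_j\sim j^{-\zeta}$. Take
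$$\psi_j(s)=\big(1-\operatorname{dist}(s,B_j)/\eta_j\big)^+$$
with $\eta_j\le1$ sufficiently small.

In both cases define $I_l,\Lambda_l$ from these masses by (10), and put
$$g_j=\tfrac14m_j^{-1/p}\psi_j,\qquad L_j=2^l\quad(j\in I_l).$$
Then $\|g_j\|_{L^p(\theta)}\le1/2$.

**Step 2: the model.** Let $X$ be the nonnegative cone of $\ell^1$, with coordinates $x_{j,n}$, $0\le n\le L_j$. Let $A(x)=\{0,1\}$, and set
$$F(x,a,s)_{j,0}=am_j,\qquad F(x,a,s)_{j,n+1}=g_j(s)x_{j,n}\quad(n<L_j),$$
$$c(x,a)=\|x\|_1+3(1-a).$$
Local finiteness makes $F$ a continuous map into $X$. Let $x^\circ=F(0,1,s)$, which does not depend on $s$.

Let $\mu$ be $\theta$ or a finitely supported subprobability measure. Its Bellman operator sends an affine function $\langle v,x\rangle+\kappa$, with $v$ bounded, to another such function, with coefficients
$$v'_{j,n}=1+\alpha\mu(g_j)v_{j,n+1},\qquad v_{j,L_j+1}:=0.\tag{14}$$
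In this minimization, the value of action $1$ minus that of action $0$ is, at every state,
$$\alpha\mu(S)\sum_jm_jv_{j,0}-3.\tag{15}$$
By value iteration, the optimal cost for $\mu$ is affine with bounded coefficients
$$v_{j,n}=\sum_{i=0}^{L_j-n}(\alpha\mu(g_j))^i.\tag{16}$$

For $\mu=\theta$, these coefficients lie in $[1,2]$ and are nonincreasing in $n$. Hence (15) is less than $-1$, so
$$\Phi(x,1)=0,\qquad\Phi(x,0)>1.$$
Also $V^*(x)=\langle v,x\rangle+\kappa$ with $\kappa=\alpha\sum_jm_jv_{j,0}/(1-\alpha)>0$.

Take $W=\max\{1,3/\kappa\}V^*$, so that $W(x)\ge\|x\|_1+3\ge c(x,a)$. Minkowski's inequality gives
$$\|V^*(F(x,a,\cdot))\|_{L^p(\theta)}\le\tfrac12V^*(x)+2+\kappa.$$
By convexity of $z^p$, (2) holds with $\beta_0=1/2$.

Each member of $\mathcal F$ is a constant plus a linear combination of the $g_j$ with coefficients in $[0,1]$. Local finiteness therefore gives equicontinuity, and the model is regular. The functions $V_t,\bar V_t$ have finite $W$-norm. Finally, $W$ is continuous and $V^*/W$ is constant, so Assumptions 3.2(a), 3.2(b) and 3.7 of [8] hold as well.

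**Step 3: an early cluster misleads both policies.** Fix an integer $h$ with $\alpha2^h\ge16$. For large $l$, put $\tau=\tau_l=2^{l-h}$. Let $Z_l$ count the indices $j\in I_l$ such that $B_j$ contains at least $k$ of the observations $\xi_i$, $\tau/4\le i<\tau/2$.

Suppose $j$ is such an index. For $\tau/2\le i\le2\tau$ we have $\mu_i(B_j)\ge1/(2\tau)$, and therefore
$$\alpha\mu_i(g_j)\ge\frac{\alpha2^l}{8\tau}\ge2.$$
Let $\tau\le t\le2\tau$. Since $L_j\ge2\tau$, (14) and (16) show that the coefficient $v_{j,0}$ of each of $V_t,\bar V_{t-1},\bar V_t$ is at least $2^{\tau/2-1}$.

As $m_j>2^{-(l+1)p}$, these three functions exceed $2^{\tau/2-1-(l+1)p}$ at $x^\circ$. For both policies, the difference (15) is at least
$$\frac{\alpha}{2\tau}\,2^{\tau/2-1-(l+1)p}-3.$$
Both bounds tend to infinity with $l$. Hence, for large $l$, the event $\{Z_l>0\}$ forces both policies to choose action $0$ throughout $[\tau_l,2\tau_l]$.

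**Step 4: probabilities.** Uniformly over $j\in I_l$, we have $\tau m_j\to0$ and $\tau m_j\ge2^{-h-1}m_j^{1/q}$. The binomial formula therefore gives $EZ_l\ge c_1\Lambda_l$ for large $l$, with $c_1>0$.

The indicators counted by $Z_l$ have nonpositive covariances. Indeed, given the count in one set, the count in another is binomial, and its number of trials decreases as the first count increases. Thus $\operatorname{Var}Z_l\le EZ_l$, and the Cauchy–Schwarz inequality gives
$$P(Z_l>0)\ge\frac{c_1\Lambda_l}{1+c_1\Lambda_l}.\tag{17}$$
The variables $Z_l$ are independent, since they use disjoint time intervals.

In case (a), if (3) fails, then (17) and the second Borel–Cantelli lemma give $Z_l>0$ infinitely often. If (4) fails, then by (6),
$$\limsup_lG_{\tau_l}(\pi,x)\ge\limsup_lP(Z_l>0)>0.$$

In case (b), $\Lambda_l$ has order $2^{lp(1/\zeta-1/q)}$. Hence $\sum_lP(Z_l=0)<\infty$. The intervals $[\tau_l,2\tau_l]$ cover all large times, so Step 3 completes the proof of the theorem. $\diamond$

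**Proof of Corollary 3.5:** The first assertion of (a) combines Theorems 3.3 and 3.4(a). Condition (4) always holds if $k\ge q$, and it fails for $m_j\propto j^{-q/k}$ if $k<q$.

In (b), necessity follows from Theorem 3.4(b) and (6). If the support is bounded, it is compact. Equicontinuity then provides a compatible partition with finitely many non-null cells. Theorem 3.3 applies, and for $k=1$ the policies do not depend on the partition. $\diamond$

### 4.4 Proof of Theorem 3.6

a) By (2) and (5), $\mathcal F$ is bounded in $L^p(\theta)$. Hölder's inequality gives
$$e_i^q\le C\sum_jm_j^{1-q}|y_i(j)-m_j|^q\quad\text{a.s.}$$
Thus $E\bar e_t^{\,q}\le C\rho_t(\theta)^q$ by Lemma 4.2(c). Also $\nu^t\le Ct^{-1/2}\le C\rho_t(\theta)$. Now apply (8) and (6), using that $\delta_t$ and $\rho_t(\theta)$ are nonincreasing.

b) We may assume $m_1<1$. Identify the $j$th atom with $j$. For a given $t\ge1$, put $\eta_j=\min\{1,(tm_j)^{-1/2}\}$. These numbers are nondecreasing, so
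$$\sum_{j\ge2}m_j\eta_j^q\ge(1-m_1)\rho_t(\theta)^q.$$
Let $J_t$ consist of either the even or the odd atoms $j\ge2$, chosen so that
$$\sigma^q:=\sum_{j\in J_t}m_j\eta_j^q\ge\tfrac12(1-m_1)\rho_t(\theta)^q.$$
The pairs $\{j-1,j\}$, $j\in J_t$, are disjoint. The weights $w_j=(\eta_j/\sigma)^{q-1}$ satisfy
$$\sum_{j\in J_t}m_jw_j^p=1,\qquad\sum_{j\in J_t}m_jw_j\eta_j=\sigma.$$
For $a\in A:=\{0,1\}^{\mathbb N}$ and $j\in J_t$, define
$$f_{t,a}(j)=w_ja(j),\qquad f_{t,a}(j-1)=w_j(1-a(j))\frac{m_j}{m_{j-1}}.$$
Set $f_{t,a}=0$ elsewhere, and $f_{0,a}=0$. Then $\theta(f_{t,a}^p)\le1$.

Take $X=\{0,1,\dots\}\times[0,\infty)$, with initial state $(0,0)$, and
$$F((t,y),a,s)=(t+1,f_{t,a}(s)),\qquad c((t,y),a)=y,\qquad W(t,y)=1+y.$$
For $\theta'\in\mathcal U(\theta)$ the left side of (2) is at most $3^p$, so the model is regular. An action affects only the next cost, and therefore
$$\Phi((t,y),a)=\alpha\Big(\theta'(f_{t,a})-\min_{a'}\theta'(f_{t,a'})\Big).$$

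Fix $t$. For $\omega\in\{-1,1\}^{J_t}$, define $\theta^\omega\in\mathcal U(\theta)$ by moving the signed mass $\omega_jm_j\eta_j/4$ from $j-1$ to $j$, for each $j\in J_t$. The best value of $a(j)$ is $0$ if $\omega_j=1$, and $1$ otherwise. Each wrong coordinate adds at least $\alpha m_jw_j\eta_j/4$ to $\Phi$.

Suppose $\omega,\omega'$ differ only at $j$. Both points of that pair have mass at least $3m_j/4$, so
$$\mathrm{KL}(\theta^\omega\|\theta^{\omega'})\le\chi^2(\theta^\omega\|\theta^{\omega'})\le\tfrac23m_j\eta_j^2\le\frac2{3t}.$$
By Pinsker's inequality, the two laws of $(\xi_0,\dots,\xi_{t-1})$ are at total variation distance at most $1/\sqrt3<3/5$. The action at time $t$ is a randomized function of these observations. For independent uniform signs $\omega_j$, each of its coordinates in $J_t$ is therefore wrong with probability at least $1/5$.

Averaging over $\omega$ and using (6), we conclude that
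$$\sup_\omega G_t^{\theta^\omega}(\pi,(0,0))\ge\frac{\alpha\sigma}{20}\ge\frac{\alpha(1-m_1)}{40}\rho_t(\theta).\qquad\diamond$$

## 5 Examples

### 5.1 Power laws

Let $S=\{1,2,\dots\}$ and $m_j\propto j^{-\zeta}$, with $\zeta>1$. This distribution is safe exactly when $k\zeta>q$. Splitting the sum defining $\rho_t$ at $j=t^{1/\zeta}$ gives
$$\rho_t(\theta)\asymp\begin{cases}t^{-(1-1/\zeta)/q},&\zeta(1-q/2)<1,\\ t^{-1/2}(\log t)^{1/q},&\zeta(1-q/2)=1,\\ t^{-1/2},&\zeta(1-q/2)>1.\end{cases}$$

For instance, take $p=\zeta=2$ and $\delta_t\le t^{-1/2}$. There is a regular model in which neither policy of [8] is asymptotically discount optimal. Once the values seen only once are deleted, both have loss $O(t^{-1/4})$ in every regular model. By Theorem 3.6(b), there is a model in which no policy achieves a smaller order uniformly over $\mathcal U(\theta)$.

### 5.2 An inventory-production system

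The example in [8, Section 5.2] has
$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad a_t\in[0,a^*],\qquad\xi_t\in\{0,1,\dots\},$$
with costs bounded by $W(x)=\bar be^{\lambda x}$, where we may take $\bar b\ge1$. For this weight, the empirical drift assumption forces $P(\xi_0>a^*)=1$. In contrast,
$$\int W^p(F(x,a,s))\,\theta(ds)\le E\big[e^{p\lambda(a^*-\xi_0)}\big]W^p(x)+\bar b^{\,p}.$$
The model is thus regular whenever $Ee^{p\lambda(a^*-\xi_0)}<1$, which allows periods with no demand.

Here $W(F(x,a,s))/W(x)\le e^{\lambda a^*}$, so the one-cell partition is compatible. Theorem 3.3 applies with $k=1$, and both original policies are asymptotically discount optimal under this weaker condition. The same argument covers every regular model in which the one-step growth factor $W(F(x,a,s))/W(x)$ is bounded. Within regular models, trimming can be needed only when that factor is unbounded.
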